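\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{MultiLRSGA: A short proof of local linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the local linear convergence theorem of Foglia, Colao and Borz\`{\i} for MultiLRSGA, a secant method for Nash equilibria of $h$-player differentiable games. The players' secant matrices are stacked into one matrix, and a weighted sum of its error and the error of the iterate is shown not to increase in one step. The argument uses only the fundamental theorem of calculus, continuity and the triangle inequality. It needs no block estimate for the antisymmetric correction, no comparison with a second iteration, and no result from the two-player theory. The step condition $\eta\tau(h-1)L_F<1$ of the original statement is not used.
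\end{abstract}

\section{Introduction}

In a differentiable game each player minimizes a loss that also depends on the choices of the others. Simultaneous gradient steps may then circle an equilibrium without approaching it. Balduzzi et al.~\cite{balduzzi2018} and Letcher et al.~\cite{letcher2019} traced this rotation to the antisymmetric part of the game Hessian and used that part to correct the step, obtaining Symplectic Gradient Adjustment (SGA). To avoid second derivatives, Vater et al.~\cite{vater2025} built the correction from Broyden updates~\cite{broyden1965}. Their two-player method, LRSGA, was extended to $h$ players by Foglia, Colao and Borz\`{\i}~\cite{foglia2026} under the name MultiLRSGA.

The main result of~\cite{foglia2026} is that MultiLRSGA converges linearly near a stable Nash equilibrium. Its proof begins with an estimate for the secant matrix of each player. A key lemma then bounds the error of the antisymmetric correction block by block, with a factor $h-1$. The rest is referred to~\cite[Section~5]{vater2025}, where an auxiliary frozen map is shown to be a local contraction, the true step is compared with the frozen one, and an induction controls the iterates and the accumulated secant errors together. The same block estimate is used for a limited-memory variant in~\cite{foglia2026lm}.

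This note replaces that chain by a calculation on a single step. Each difference of game gradients is exactly a mean Hessian applied to a vector. The new error of the iterate is therefore a matrix times the old one, and this matrix has norm less than one by continuity. This removes both the key lemma and the comparison of two iterations. The decrease of the iterate error then pays for any increase of the secant error, so a weighted sum of the two is nonincreasing and no record of earlier steps is needed.

The tools are classical. The one-step bound on the secant error is the bounded deterioration estimate of Dennis~\cite{dennis1971} and of Broyden, Dennis and Mor\'e~\cite{bdm1973}; see also Dennis and Walker~\cite{denniswalker1981} for linear convergence when the reference matrix is not the Jacobian. We derive the bound where it is needed. Potentials that add a matrix error to an iterate error appear in the analysis of randomized and greedy quasi-Newton methods~\cite{kovalev2020,rodomanov2021}. Our contribution is to show that, once combined, these devices leave nothing else to prove for MultiLRSGA.

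Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:method} writes the method in stacked form. Section~\ref{sec:convergence} proves the theorem and then its corollary on the choice of parameters. Section~\ref{sec:conclusion} concludes.

\section{Problem setting and notation}\label{sec:setting}

Player $i\in\{1,\dots,h\}$ controls $x_i\in\R^{d_i}$ and minimizes $f_i\in C^3(\Omega,\R)$, where $\Omega\subseteq\R^d$ is open and convex and $d=d_1+\dots+d_h$. With $w=(x_1,\dots,x_h)$, the game gradient and the game Hessian are
\[
F(w)\coloneqq\big(\nabla_{x_1}f_1(w)^\top,\dots,\nabla_{x_h}f_h(w)^\top\big)^\top,
\qquad H(w)\coloneqq DF(w).
\]
The $i$th block row of $H$ is thus $D(\nabla_{x_i}f_i)$. We fix a point $w^\star\in\Omega$ with $F(w^\star)=0$ and put
\[
H_\star\coloneqq H(w^\star),\qquad
S_\star\coloneqq\tfrac12(H_\star+H_\star^\top),\qquad
A_\star\coloneqq\tfrac12(H_\star-H_\star^\top).
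\]
A Nash equilibrium $w^\star$ of this kind is called \emph{stable} if $H_\star$ is invertible and $S_\star\succeq0$.

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $B_r(w)$ for a closed Euclidean ball. If a matrix $X$ has block rows $X_1,\dots,X_h$, then $\norm{Xv}^2=\sum_i\norm{X_iv}^2$, so
\begin{equation}\label{eq:rows}
\norm{X}\le\sqrt h\,\max_i\norm{X_i}.
\end{equation}

\section{The MultiLRSGA Method}\label{sec:method}

In the method of~\cite{foglia2026}, player $i$ keeps an approximation $M_i^k\in\R^{d_i\times d}$ of $D(\nabla_{x_i}f_i)$. Let $M^k\in\R^{d\times d}$ be the matrix with block rows $M_1^k,\dots,M_h^k$. For a matrix $M$ with blocks $M_{ij}\in\R^{d_i\times d_j}$, define $\cA(M)$ by
\[
\cA(M)_{ii}\coloneqq0,\qquad
\cA(M)_{ij}\coloneqq\tfrac12\big(M_{ij}-M_{ji}^\top\big)\quad(i\ne j).
\]
The map $\cA$ is linear, and $\cA(H_\star)=A_\star$ because the diagonal blocks of $H_\star$ are symmetric. Given $\eta,\tau>0$, MultiLRSGA is the iteration
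\begin{align}
w^{k+1}&=w^k-\eta\big(I-\tau\cA(M^k)\big)F(w^k),\label{eq:w}\\
M^{k+1}&=M^k+\frac{\big(F(w^{k+1})-F(w^k)-M^ks_k\big)s_k^\top}{\norm{s_k}^2},
\qquad s_k\coloneqq w^{k+1}-w^k.\label{eq:M}
\end{align}
Indeed, $\cA(M^k)$ is the correction $\widehat A_k$ of~\cite{foglia2026}, and the $i$th block row of~\eqref{eq:M} is the Broyden update of player $i$. As in~\cite{vater2025}, we set $M^{k+1}=M^k$ if $s_k=0$.

\section{Local Convergence Analysis}\label{sec:convergence}

\subsection{Local assumptions}

\begin{assumption}\label{ass:lip}
Each $D(\nabla_{x_i}f_i)$ is Lipschitz, with a constant $L_i>0$, on a neighbourhood $\cU\subseteq\Omega$ of $w^\star$.
\end{assumption}

\begin{assumption}\label{ass:contr}
$\sigma\coloneqq\norm{I-\eta(I-\tau A_\star)H_\star}<1$.
\end{assumption}

Both are among the hypotheses of~\cite{foglia2026}, where the matrix in Assumption~\ref{ass:contr} appears as the Jacobian at $w^\star$ of the frozen map $w\mapsto w-\eta(I-\tau A_\star)F(w)$. By~\eqref{eq:rows}, the Hessian $H$ is Lipschitz on $\cU$ with constant $L\coloneqq\sqrt h\,\max_iL_i$.

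\subsection{Local linear convergence}

\begin{theorem}[Local linear convergence]\label{thm:main}
Let $F(w^\star)=0$, let Assumptions~\ref{ass:lip} and~\ref{ass:contr} hold, and let $q\in(\sigma,1)$. There are $R,\delta_0>0$, with $B_R(w^\star)\subseteq\cU$, such that whenever
\begin{equation}\label{eq:init}
w^0\in B_R(w^\star),\qquad
\norm{M_i^0-D(\nabla_{x_i}f_i)(w^\star)}\le\delta_0\quad(i=1,\dots,h),
\end{equation}
the iterates~\eqref{eq:w}--\eqref{eq:M} are well defined and satisfy
\[
\norm{w^{k+1}-w^\star}\le q\,\norm{w^k-w^\star},\qquad k\ge0.
\]
In particular, $\norm{w^k-w^\star}\le Rq^k$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Translate so that $w^\star=0$. The matrix $G(M,J)\coloneqq I-\eta(I-\tau\cA(M))J$ depends continuously on $(M,J)$, and $\norm{G(H_\star,H_\star)}=\sigma<q$. Hence there is $\delta>0$ such that $B_{\delta/L}(0)\subseteq\cU$ and
\begin{equation}\label{eq:delta}
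\norm{G(M,J)}\le q\qquad\text{whenever }\norm{M-H_\star}\le\delta\text{ and }\norm{J-H_\star}\le\delta.
\end{equation}
Define
\[
V_k\coloneqq\norm{M^k-H_\star}+\frac{L}{1-q}\,\norm{w^k}.
\]
With $R\coloneqq(1-q)\delta/(2L)$ and $\delta_0\coloneqq\delta/(2\sqrt h)$, conditions~\eqref{eq:init} and~\eqref{eq:rows} give $V_0\le\delta$. It therefore suffices to show that $V_k\le\delta$ implies $\norm{w^{k+1}}\le q\norm{w^k}$ and $V_{k+1}\le V_k$.

Let $V_k\le\delta$ and $r\coloneqq\norm{w^k}$, so that $\norm{M^k-H_\star}\le\delta$ and $Lr\le\delta$. For $u,v\in B_r(0)$, the mean Hessian $J(u,v)\coloneqq\int_0^1H(u+t(v-u))\,dt$ satisfies
\begin{equation}\label{eq:mean}
F(v)-F(u)=J(u,v)(v-u),\qquad\norm{J(u,v)-H_\star}\le Lr.
\end{equation}
Taking $(u,v)=(0,w^k)$ turns~\eqref{eq:w} into $w^{k+1}=G\big(M^k,J(0,w^k)\big)w^k$. Thus $\norm{w^{k+1}}\le qr$ by~\eqref{eq:delta}. We may now take $(u,v)=(w^k,w^{k+1})$, which turns~\eqref{eq:M} into
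\[
M^{k+1}-H_\star=(M^k-H_\star)(I-P)+\big(J(w^k,w^{k+1})-H_\star\big)P,
\]
where $P$ is the orthogonal projection onto the span of $s_k$ (so $P=0$ if $s_k=0$). Since $P$ and $I-P$ have norm at most one,
\[
V_{k+1}\le\norm{M^k-H_\star}+Lr+\frac{L}{1-q}\,qr=V_k.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~1]{foglia2026}. That result concludes that $\norm{w^k-w^\star}\le Cq^k$ for some $C>0$ and $q\in(0,1)$, and assumes in addition that $w^\star$ is a stable Nash equilibrium, that $F$ is $L_F$-Lipschitz on $\cU$, and that $\eta\tau(h-1)L_F<1$. Scaling explains why this last condition plays no role. Multiplying all $f_i$ and $M_i^0$ by $c>0$ and dividing $\eta$ and $\tau$ by $c$ changes neither the iterates $w^k$ nor $\sigma$, but divides $\eta\tau(h-1)L_F$ by $c$.

\subsection{Choice of the parameters}

Stability is needed only to find parameters for which Assumption~\ref{ass:contr} holds. Their existence is known: the positivity of $(I-\tau A_\star)H_\star$ for small $\tau$ goes back to~\cite{balduzzi2018,letcher2019}, and parameter bounds are given in~\cite[Section~4]{vater2025}. We include a direct verification, so that~\cite[Corollary~1]{foglia2026} is also proved here in full.

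\begin{corollary}[Stable Nash equilibria]\label{cor:stable}
Let $w^\star$ be a stable Nash equilibrium, and let $\eta,\tau>0$ satisfy
\[
\tau\norm{S_\star}\le2,\qquad \eta\,\big(1+\tau^2\norm{A_\star}^2\big)<\tau.
\]
Then Assumptions~\ref{ass:lip} and~\ref{ass:contr} hold, and MultiLRSGA converges locally and linearly to $w^\star$ as in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Assumption~\ref{ass:lip} holds on any closed ball about $w^\star$ contained in $\Omega$, because $f_i\in C^3$. For Assumption~\ref{ass:contr}, let $v\ne0$, $y\coloneqq H_\star v$ and $z\coloneqq(I-\tau A_\star)y$. Since $A_\star$ is antisymmetric and $y-A_\star v=S_\star v$,
\begin{align*}
2\langle v,z\rangle
&=2\langle v,S_\star v\rangle+2\tau\langle A_\star v,y\rangle\\
&=2\langle v,S_\star v\rangle+\tau\big(\norm{y}^2+\norm{A_\star v}^2-\norm{S_\star v}^2\big)
\ \ge\ \tau\norm{y}^2.
\end{align*}
The inequality uses $\norm{S_\star v}^2\le\norm{S_\star}\langle v,S_\star v\rangle$, which holds because $S_\star\succeq0$. Moreover $\norm{z}^2=\norm{y}^2+\tau^2\norm{A_\star y}^2$, and $y\ne0$ because $H_\star$ is invertible. Therefore
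\[
\norm{v-\eta z}^2\le\norm{v}^2-\eta\Big(\tau-\eta\big(1+\tau^2\norm{A_\star}^2\big)\Big)\norm{y}^2<\norm{v}^2.
\]
Maximizing over the unit sphere gives $\sigma<1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Local linear convergence of MultiLRSGA follows from the single inequality $V_{k+1}\le V_k$, obtained by applying~\eqref{eq:mean} once to each of the two updates. The argument is the same for every number of players, and so it also covers LRSGA. About the correction it uses only that $\cA$ is continuous at $H_\star$ and that $\cA(H_\star)=A_\star$. It therefore applies unchanged to any other correction with these two properties, such as the full antisymmetric part of $M^k$.

\end{document}
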